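\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Ninf}{\mathbb{N}_\infty}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fotwo}{\mathrm{FO}^2}
\newcommand{\ctwo}{\mathrm{C}^2}
\newcommand{\fop}{\mathrm{FO}^2_{\mathrm{Pres}}}
\newcommand{\nexp}{\mathrm{NEXP}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\size}{\mathrm{size}}

\title{A short proof of decidability for two-variable logic\\ with ultimately periodic counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benedikt, Kostylev and Tan proved that two-variable logic stays decidable, over finite and over arbitrary structures, when a quantifier may require its number of witnesses to lie in an ultimately periodic set. They also proved that spectra in this logic are effectively definable in Presburger arithmetic. We give a short, self-contained proof of these results. After a bounded number of elements have been set aside, five arithmetic conditions on the remaining elements characterize the existence of a model. The same conditions serve for finite and infinite models. Combined with standard results on integer programming, the proof shows that both satisfiability problems are $\nexp$-complete, with offsets and periods written in binary.
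\end{abstract}

\section{Introduction}
\label{sec:intro}

First-order logic with two variables, $\fotwo$, has a $\nexp$-complete satisfiability problem \cite{gkv}. Its extension $\ctwo$ by quantifiers such as ``there are exactly five'' can force a model to be infinite. It is nevertheless decidable \cite{gor,pst}, and both its satisfiability and finite satisfiability problems are $\nexp$-complete \cite{ph05}. A formula of $\ctwo$, however, counts only up to a fixed threshold.

The logic $\fop$ removes this limitation. It has a quantifier $\exists^S$ for each ultimately periodic set $S$, so that it can say, for instance, that a binary relation is a tournament whose out-degrees are all divisible by three. Benedikt, Kostylev and Tan \cite{bkt} showed that its satisfiability and finite satisfiability problems reduce to existential Presburger arithmetic, and obtained a 2-$\nexp$ upper bound. They view a model as an edge-colored complete graph with degree constraints, and describe the possible sizes of such graphs. Their analysis passes from one color to ``simple'' degree matrices, then to complete graphs, then to arbitrary matrices, and then to digraphs. Small parts of the graph are removed by recursively defined formulas, and infinite graphs need a second pass through the argument.

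In this paper we prove their theorem directly, for finite and infinite models together. We keep the view of models as colored graphs, but use no earlier decidability result for a two-variable logic. Three observations replace the stages above.
\begin{itemize}
\item Everything rare can be set aside at the start. Outside a set of vertices of bounded size, every kind of vertex and every color occurs often or not at all.
\item Prescribed degrees can be realized by a single edge-swapping argument, even when they are unbounded, if the colors are inserted in increasing order of their number of edges.
\item If degrees are recorded modulo \emph{twice} the period, then making the graph complete is an easy orientation problem. For finite graphs it is solved by an Eulerian orientation.
\end{itemize}
Infinite models add only two greedy constructions. The resulting formula is explicit enough to lower the upper bound of \cite{bkt} to $\nexp$, which is optimal.

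\paragraph{Organization.}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:main} states a theorem on colored graphs and derives decidability from it. Sections~\ref{sec:formula} and~\ref{sec:build} prove the two directions of that theorem. Section~\ref{sec:complexity} treats complexity and Section~\ref{sec:spectrum} treats spectra. Section~\ref{sec:related} compares the proof with earlier ones and identifies the ideas it borrows, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelims}

Let $\Ninf=\N\cup\{\infty\}$. Every infinite set is said to have $\infty$ elements. We put $0\cdot\infty=0$, and $m/\infty=0$ for finite $m$.

\paragraph{Ultimately periodic sets and the logic.}
A \emph{linear set} is either $\{\infty\}$ or a set $a+b\N$ with \emph{offset} $a\in\N$ and \emph{period} $b\in\N$. An \emph{ultimately periodic set} is a finite union of linear sets, given as a list with numbers in binary. Formulas of $\fop$ use the variables $x$ and $y$. They are built from atoms, including equalities, by Boolean connectives and quantifiers $\exists^S$ with $S$ ultimately periodic. The formula $\exists^S y\,\psi$ holds if the number of $y$ satisfying $\psi$ belongs to $S$. The ordinary quantifiers are definable, since $\forall y\,\psi$ is $\exists^{\{0\}}y\,\neg\psi$. Structures are nonempty. We follow the convention of \cite{bkt} that signatures consist of unary and binary predicates; constants and higher arities are removed by routine rewriting (cf.\ \cite{gkv}).

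\paragraph{Presburger arithmetic.}
An \emph{existential Presburger formula} is an existential first-order formula over $+,\le,0,1$. We interpret it in the structures $\cN$ and $\cN_\infty$ with domains $\N$ and $\Ninf$. The atom $y=\infty$ abbreviates $y=y+1$. We use two standard results, the second only in Section~\ref{sec:complexity}.

\begin{fact}[\cite{papa}]
\label{fact:np}
Truth of existential Presburger sentences in $\cN$ is in $\mathrm{NP}$.
\end{fact}

The same then holds for $\cN_\infty$. Guess which variables are infinite; this determines every atom that mentions one of them, and leaves a sentence about $\cN$.

\begin{fact}[\cite{es}]
\label{fact:es}
Let $X\subseteq\mathbb{Z}^h$ be a finite set of vectors whose entries have absolute value at most $M\geq 1$. Every nonnegative integer combination of $X$ is a nonnegative integer combination of at most $2h\log_2(4hM)$ members of $X$.
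\end{fact}

\section{From degree-constrained colorings to decidability of $\fop$}
\label{sec:main}

We first state the graph theorem, and then show how the result on the logic follows from it.

\subsection{Specifications and their solutions}

\begin{definition}
A \emph{specification} $\Sigma$ consists of:
\begin{itemize}
\item a finite set $\Pi$ of \emph{sorts};
\item a finite set $T$ of \emph{colors}, where each color $\tau$ has a source sort and a target sort, written $\tau:\pi\to\pi'$, and a \emph{reverse} $\bar\tau:\pi'\to\pi$ with $\bar\tau\neq\tau$ and $\bar{\bar\tau}=\tau$;
\item for each sort $\pi$, finitely many \emph{constraints} $(B,L)$, where $B$ is a set of colors with source $\pi$ and $L$ is a linear set.
\end{itemize}
A \emph{coloring} is a finite or countably infinite set of vertices, each with a sort, together with a color $\col(u,v)$ for all distinct vertices $u,v$. This color goes from the sort of $u$ to the sort of $v$, and its reverse is $\col(v,u)$. A coloring is a \emph{solution} if, for every vertex $u$ and every constraint $(B,L)$ of its sort, the number of $v\ne u$ with $\col(u,v)\in B$ lies in $L$. Its \emph{size} is the vector in $\Ninf^\Pi$ that lists the number of vertices of each sort.
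\end{definition}

When $\col(u,v)=\tau$ we call $(u,v)$ a \emph{$\tau$-edge at $u$}.

\begin{theorem}
\label{thm:graph}
From a specification $\Sigma$ one can compute an existential Presburger formula $\size_\Sigma(\bar z)$ that defines in $\cN_\infty$ the set of sizes of solutions of $\Sigma$, and in $\cN$ the set of sizes of finite solutions.
\end{theorem}

\begin{remark}
This includes the theorems of \cite{bkt} on complete $A|B$-biregular graphs and complete $A|B$-regular digraphs. Take the parts of the partition as sorts. Let a color record an edge relation, a direction and the sorts of the two endpoints. Each entry of $A$ and $B$ is then one constraint. In the bipartite case, add unconstrained colors for pairs of vertices on the same side.
\end{remark}

\subsection{Reducing the logic to specifications}

The reduction is the usual passage from formulas to types.

\begin{lemma}
\label{lem:logic}
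From an $\fop$ sentence $\phi$ one can compute a specification $\Sigma_\phi$ such that, for every nonzero $n\in\Ninf$, $\phi$ has a model with $n$ elements if and only if $\Sigma_\phi$ has a solution with $n$ vertices.
\end{lemma}

\begin{proof}
Up to exchanging $x$ and $y$, an innermost quantified subformula has the form $\exists^{S_i}y\,\psi_i(x,y)$ with $\psi_i$ quantifier-free. Replace it by a fresh atom $Q_i(x)$, and repeat until a quantifier-free formula $\psi_0(x,y)$ remains. The models of $\phi$ are exactly the reducts of the models of
\begin{equation}
\label{eq:nf}
\forall x\,\psi_0(x,x)\ \wedge\ \bigwedge_{i=1}^k\forall x\,\bigl(Q_i(x)\leftrightarrow\exists^{S_i}y\,\psi_i(x,y)\bigr).
\end{equation}
Passing to an elementary substructure preserves, for each remaining element $u$, the number in $\Ninf$ of elements $v$ with $\psi_i(u,v)$. So we need consider only countable models of \eqref{eq:nf}.

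Choose $q\ge1$ larger than all offsets in the $S_i$ and divisible by all their nonzero periods. Partition $\Ninf$ into \emph{cells}: the sets $\{a\}$ for $a<q$, the sets $a+q\N$ for $q\le a<2q$, and $\{\infty\}$. For a cell $L$, each of $L$ and $L+1$ is contained in $S_i$ or disjoint from it.

A sort is a tuple $(\alpha,L_1,\dots,L_k)$, where $\alpha$ assigns truth values to the atoms $U(x)$ and $R(x,x)$ of the signature of \eqref{eq:nf}, and the $L_i$ are cells. Let $\varepsilon_i\in\{0,1\}$ be the truth value of $\psi_i(x,x)$ under $\alpha$. We require that $\varepsilon_0=1$, and that $\alpha$ makes $Q_i(x)$ true exactly when $L_i+\varepsilon_i\subseteq S_i$.

A color $\pi\to\pi'$ consists of $\pi$, $\pi'$, truth values for the atoms $R(x,y)$ and $R(y,x)$, and a sign. Reversal exchanges the sorts and the variables, and flips the sign. A color determines the truth value of each $\psi_i(x,y)$ for $x\neq y$. The constraints of $\pi=(\alpha,L_1,\dots,L_k)$ are the pairs $(B_i,L_i)$, where $B_i$ consists of the colors with source $\pi$ that make $\psi_i(x,y)$ true.

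A countable model of \eqref{eq:nf} gives a solution. For an element $u$, take $L_i$ to be the cell containing the number of $v\neq u$ with $\psi_i(u,v)$, and read the signs from any linear order of the domain. Conversely, a nonempty solution describes a structure in which the number of $v$ with $\psi_i(u,v)$ lies in the set $L_i+\varepsilon_i$ given by the sort of $u$. This structure satisfies \eqref{eq:nf}.
\end{proof}

We can now derive the main theorem of \cite{bkt}.

\begin{theorem}
\label{thm:main}
From an $\fop$ sentence $\phi$ one can compute an existential Presburger sentence that holds in $\cN_\infty$ if and only if $\phi$ has a model, and holds in $\cN$ if and only if $\phi$ has a finite model. Hence satisfiability and finite satisfiability of $\fop$ are decidable.
\end{theorem}

\begin{proof}
Take $\exists\bar z\,\bigl(\size_{\Sigma_\phi}(\bar z)\wedge\sum_\pi z_\pi\geq1\bigr)$, and apply Lemma~\ref{lem:logic}, Theorem~\ref{thm:graph} and Fact~\ref{fact:np}.
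\end{proof}

\section{Proof of Theorem~\ref{thm:graph}: the formula and its necessity}
\label{sec:formula}

We will summarize a solution by a bounded part of it, together with the number of remaining vertices of each of finitely many kinds.

\subsection{Notation and terminology}

Fix a specification, and assume $\Pi\neq\emptyset$, the other case being trivial. Choose $p\geq1$ larger than all offsets in the constraints and divisible by all their nonzero periods. Put
\[
P=2p,\qquad t=|\Pi|+|T|,\qquad Z=(7Pt)^2 .
\]
A color $\tau$ is \emph{rigid} if some constraint $(B,L)$ with $\tau\in B$ has $L=\{a\}$ for a finite $a$. It is \emph{free} if every constraint $(B,L)$ with $\tau\in B$ has $L=\{\infty\}$. We call an increase in the number of $\tau$-edges at a vertex \emph{harmless} if
\begin{itemize}
\item $\tau$ is not rigid and the increase is a finite multiple of $p$, or
\item $\tau$ is free.
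\end{itemize}
By the choice of $p$, a constraint that holds before a harmless increase also holds after it.

\begin{definition}
A \emph{core} is a coloring $C$ with at most $tZ$ vertices; it need not be a solution. A \emph{behavior} $g$ over $C$ consists of
\begin{itemize}
\item a sort $\pi_g$,
\item for each $c\in C$, a color $g(c)$ from $\pi_g$ to the sort of $c$, and
\item for each color $\tau$, a number $g(\tau)\in\{0,\dots,2P-1,\infty\}$, which is $0$ unless $\tau$ has source $\pi_g$,
\end{itemize}
such that for every constraint $(B,L)$ of $\pi_g$,
\begin{equation}
\label{eq:behavior}
|\{c\in C: g(c)\in B\}|+\sum_{\tau\in B}g(\tau)\ \in\ L .
\end{equation}
\end{definition}

A behavior describes a vertex outside $C$. It gives the edges to $C$ exactly, and only counts the other edges. By \eqref{eq:behavior}, $g(\tau)=\infty$ is possible only if $\tau$ is free.

\subsection{The formula}

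Given a core $C$, take a variable $x_g$ for each behavior over $C$. For sorts $\pi$, colors $\tau$ and vertices $c\in C$, define the linear forms
\begin{equation}
\label{eq:forms}
n_\pi=\sum_{g:\,\pi_g=\pi}x_g,\qquad
R_\tau=\sum_g g(\tau)\,x_g,\qquad
K_{c,\tau}=\sum_{g:\,g(c)=\bar\tau}x_g .
\end{equation}
We impose five conditions.
\begin{description}
\item[(C1) Core.] For every $c\in C$ and every constraint $(B,L)$ of its sort,
\[
|\{c'\in C\setminus\{c\}:\col(c,c')\in B\}|+\sum_{\tau\in B}K_{c,\tau}\in L .
\]
\item[(C2) Large sorts.] Each $n_\pi$ is $0$ or at least $Z$.
\item[(C3) Edge counting.] For every $\tau$, either $R_\tau=R_{\bar\tau}\in\{0,\infty\}$, or $R_\tau$ and $R_{\bar\tau}$ are finite, at least $Z$, and congruent modulo $P$. Moreover, if $\tau$ is rigid then $R_\tau\geq R_{\bar\tau}$.
\item[(C4) Neighbor counting.] If $x_g>0$ and $n_\pi$ is finite, then $\sum_{\tau:\pi_g\to\pi}g(\tau)$ is finite. Modulo $P$ it equals $n_\pi$ if $\pi\neq\pi_g$, and $n_\pi-1$ if $\pi=\pi_g$.
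\item[(C5) Fillers.] If $n_\pi,n_{\pi'}>0$, then there is a color $f:\pi\to\pi'$ such that neither $f$ nor $\bar f$ is rigid, and $f$ is free if $n_{\pi'}=\infty$. Here $\pi=\pi'$ is allowed.
\end{description}
Let $C_\pi$ be the set of vertices of sort $\pi$ in $C$. With $C$ ranging over the finitely many cores up to isomorphism, put
\begin{equation}
\label{eq:size}
\size_\Sigma(\bar z)\ :=\ \bigvee_C\ \exists\bar x\,\Bigl(\text{(C1)}\wedge\dots\wedge\text{(C5)}\wedge\bigwedge_{\pi}z_\pi=|C_\pi|+n_\pi\Bigr).
\end{equation}
This can be written as an existential Presburger formula. A product $\infty\cdot x$ is replaced by a quantified variable $y$ with $(x=0\wedge y=0)\vee(x\neq0\wedge y=\infty)$. Congruences and membership in $a+b\N$ are expressed with quantified finite multipliers. Condition (C5) is a Boolean combination of atoms $n_\pi=0$ and $n_\pi=\infty$, because the available colors can be read from $\Sigma$.

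\subsection{From a solution to the conditions}

\begin{lemma}
\label{lem:necessary}
Every solution contains a core $C$ for which there is a vector $\bar x$ over $\Ninf$ that satisfies (C1)--(C5) and makes each $n_\pi$ the number of vertices of sort $\pi$ outside $C$.
\end{lemma}

\begin{proof}
Start with $C=\emptyset$. Say that a vertex $u\notin C$ \emph{carries} its sort, and carries each color $\col(u,v)$ with $v\notin C$. While some sort or color has at least one but fewer than $Z$ carriers, move those carriers into $C$. That sort or color never has a carrier again, so the process stops with $|C|\le tZ$. Every sort and color now has no carriers or at least $Z$.

For $u\notin C$, let $d_\tau(u)$ be the number of $\tau$-edges from $u$ to vertices outside $C$. Define $g_u$ to have the sort of $u$, the colors $g_u(c)=\col(u,c)$, and the numbers
\[
g_u(\tau)=\begin{cases}
P+(d_\tau(u)\bmod P)&\text{if }P\le d_\tau(u)<\infty,\\
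d_\tau(u)&\text{otherwise.}
\end{cases}
\]
Condition \eqref{eq:behavior} holds with $d_\tau(u)$ in place of $g_u(\tau)$. If passing to $g_u$ changes the left side, then the old and new values are finite, at least $P$, and congruent modulo $P$, so the new value is also in $L$. Thus $g_u$ is a behavior. Let $x_g$ be the number of $u\notin C$ with $g_u=g$.

Condition (C1) says that the vertices of $C$ satisfy their constraints, and (C2) holds by the choice of $C$. Condition (C4) holds because $u$ has exactly one edge to each other vertex of sort $\pi$ outside $C$.

For (C3), let $m=\sum_u d_\tau(u)=\sum_u d_{\bar\tau}(u)$. If $m$ is $0$ or $\infty$, then $R_\tau=m$. Otherwise $\tau$ has at least $Z$ carriers, so $Z\le R_\tau\le m$ and $R_\tau\equiv m\pmod P$. If $\tau$ is rigid, then every $d_\tau(u)$ is less than $p$, so $R_\tau=m$. The same statements hold for $\bar\tau$, and (C3) follows.

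For (C5), note that at each vertex fewer than $tp$ edges have a rigid color, and only finitely many have a color that is not free. Choose a set $X$ of $tP$ vertices of sort $\pi$ and a disjoint set $Y$ of $tP$ vertices of sort $\pi'$; this is possible as $Z\ge2tP$. If $n_{\pi'}=\infty$, choose $Y$ so that all edges from $X$ to $Y$ have free colors. Fewer than $2tP\cdot tp=|X||Y|$ pairs $(u,v)\in X\times Y$ have $\col(u,v)$ or $\col(v,u)$ rigid. Let $f$ be the color of any other pair.
\end{proof}

\section{Proof of Theorem~\ref{thm:graph}: building a solution}
\label{sec:build}

This section proves the converse.

\begin{lemma}
\label{lem:sufficient}
If $C$ is a core and a vector $\bar x$ over $\Ninf$ satisfies (C1)--(C5), then there is a solution of size $(|C_\pi|+n_\pi)_{\pi\in\Pi}$.
\end{lemma}

For each behavior $g$, add $x_g$ new vertices to $C$, and write $g_v$ for the behavior of the new vertex $v$. Put $\col(v,c)=g_v(c)$ for $c\in C$. By (C1) the vertices of $C$ satisfy their constraints, and from now on we consider only new vertices and edges between them. A \emph{class} is a nonempty set consisting of all new vertices of one sort. By (C2) every class has at least $Z$ vertices.

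By \eqref{eq:behavior}, it suffices to color all pairs of new vertices so that, for every $v$ and $\tau$, the number of $\tau$-edges at $v$ arises from $g_v(\tau)$ by finitely many harmless increases.

We first supply the edges that the behaviors demand. We give each vertex some \emph{$\tau$-stubs}, or half-edges, and create a $\tau$-edge $(u,w)$ by \emph{joining} a $\tau$-stub at $u$ to a $\bar\tau$-stub at $w$. Call $\tau$ \emph{finite} if $0<R_\tau<\infty$, and \emph{infinite} if $R_\tau=\infty$. By (C3) both kinds are closed under reversal. Colors with $R_\tau=0$ need no stubs.

\subsection{Finite colors: swapping in order of size}
\label{sec:swap}

For a finite color $\tau$, put $m_\tau=\max(R_\tau,R_{\bar\tau})$. Give each vertex $v$ exactly $g_v(\tau)$ $\tau$-stubs. Then distribute $m_\tau-R_\tau$ further $\tau$-stubs, in bundles of $P$, as evenly as possible over the source class $U$ of $\tau$. If $U$ is infinite, this means at most one bundle per vertex. By (C3), $m_\tau-R_\tau$ is a multiple of $P$, and is zero when $\tau$ is rigid. So these increases are harmless. There are now $m_\tau$ stubs of each of the colors $\tau$ and $\bar\tau$, and
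\begin{equation}
\label{eq:stubs}
\text{each vertex of $U$ has at most }\ m_\tau/|U|+3P\ \text{ $\tau$-stubs.}
\end{equation}

We join the stubs one pair $\{\tau,\bar\tau\}$ at a time, \emph{in nondecreasing order of $m_\tau$}. Suppose the earlier pairs have been joined without loops or parallel edges. Let $\tau$ go from the class $U$ to the class $W$, where possibly $U=W$, and write $m=m_\tau$. Exchanging $\tau$ and $\bar\tau$ if necessary, assume $|U|\geq|W|$. Then $m\le 2P|U|$, while $m\ge Z$ and $|W|\geq Z$.

Every color $\sigma$ treated so far, including $\tau$ and $\bar\tau$, has $m_\sigma\le m$. So by \eqref{eq:stubs} a vertex of $U$ has at most $5P$ $\sigma$-stubs, and a vertex of $W$ has at most $m/Z+3P\le 4Pm/Z$. There are at most $t-1$ colors. Hence the total number of stubs of these colors at a vertex, plus one, is at most
\[
\Delta_U=5Pt\ \text{ on $U$},\qquad\qquad \Delta_W=4Ptm/Z\ \text{ on $W$}.
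\]
The choice of $Z$ gives $2\Delta_U\Delta_W=40P^2t^2m/Z<m$.

Call a set of two distinct vertices \emph{occupied} if an edge of any color joins them. Join the $\tau$-stubs bijectively to the $\bar\tau$-stubs, allowing loops and parallel edges, so that the number of occupied sets is as large as possible. We claim that there are then no loops or parallel edges.

Otherwise some $\tau$-edge $(u,w)$ is a loop, or has the same two endpoints as another edge. Let $N[v]$ consist of $v$ and its neighbors. At most $\Delta_W\Delta_U$ $\tau$-edges start in $N[w]$, and at most $\Delta_U\Delta_W$ end in $N[u]$. So there is a $\tau$-edge $(u',w')$ with $u'\notin N[w]$ and $w'\notin N[u]$. Replace $(u,w)$ and $(u',w')$ by $(u,w')$ and $(u',w)$.

Neither new edge is a loop, and neither lies on a set that was occupied. Since $u'\notin\{u,w\}$, the set $\{u,w\}$ remains occupied if $u\ne w$. If the two new edges lie on different sets, we gain two occupied sets and lose at most one. If they lie on the same set, then $u=w$ and $u'=w'$, so we gain one and lose none. Either case contradicts maximality, which proves the claim.

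\subsection{Infinite colors: joining greedily}
\label{sec:greedy}

If all classes are finite, then by (C4) there are no infinite colors and this step is empty.

Let $\tau$ be an infinite color. If $g_v(\tau)=\infty$ for some vertex $v$, then $\tau$ is free, and we harmlessly give every vertex of its source class infinitely many $\tau$-stubs. Otherwise we give each vertex $v$ exactly $g_v(\tau)$ $\tau$-stubs. Since $R_\tau=\infty$, an infinite source class has infinitely many vertices with $\tau$-stubs in either case. A finite source class is always in the first case.

List all these stubs in a sequence, and repeatedly take the first one that is not yet joined. Say it is a $\tau$-stub at $v$, and $W$ is the target class of $\tau$. We join it to an unused $\bar\tau$-stub at a vertex of $W\setminus N[v]$. Such a stub exists for the following reasons.
\begin{itemize}
\item Suppose $W$ is infinite. Infinitely many of its vertices have $\bar\tau$-stubs, and only finitely many edges exist so far. So one of those vertices, other than $v$, has no edge yet.
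\item Suppose $W$ is finite. Then $g_w(\bar\tau)=\infty$ for some $w\in W$, and every vertex of $W$ has infinitely many $\bar\tau$-stubs. By (C4) for $g_w$, the class of $v$ is infinite, so $v\notin W$. Moreover, $v$ has at most $3P$ stubs of each color with target $W$. For finite colors this is \eqref{eq:stubs}. For infinite colors it holds because, by (C4), no vertex has the value $\infty$ on a color with target $W$. Thus $v$ has at most $3Pt<Z\le|W|$ neighbors in $W$.
\end{itemize}
In the limit every stub is joined, without loops or parallel edges.

We also arrange that every vertex $v$ of an infinite class keeps infinitely many non-neighbors in every infinite class $W$. To do so, insert into the sequence infinitely many dummy requests for each such pair $(v,W)$. Serve each by a dummy edge from $v$ to a vertex of $W\setminus N[v]$, and erase all dummy edges at the end.

\subsection{Enforcing completeness: orienting the remaining pairs}
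\label{sec:fill}

For a color whose target is a finite class, all increases so far were multiples of $P$. Hence (C4) gives the following.
\begin{quote}
$(\ast)$ For every vertex $v$ and finite class $W$, the number of vertices in $W\setminus N[v]$ is a multiple of $P=2p$.
\end{quote}

For each ordered pair of classes, fix a color as in (C5) and call it the \emph{filler}. Consider each unordered pair of classes $U,W$, possibly equal, and let $H$ be the graph of the still uncolored pairs between $U$ and $W$. We orient $H$, and give each arc $(v,w)$ the filler from the class of $v$ to the class of $w$. By (C5), the resulting increases are harmless provided that every in-degree is a finite multiple of $p$, and so is every out-degree towards a finite class. Such an orientation always exists.
\begin{itemize}
\item If $U$ and $W$ are finite, all degrees in $H$ are multiples of $2p$ by $(\ast)$. Split $H$ into edge-disjoint cycles and orient each one cyclically. Every in-degree and out-degree is then half a degree.
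\item If $U$ is finite and $W$ is infinite, direct every edge from $U$ to $W$ and apply $(\ast)$ to the vertices of $W$.
\item If $U$ and $W$ are infinite, every degree in $H$ is infinite, thanks to the dummy edges. Go through the vertices of $H$ in a sequence. When $v$ is reached, only its finitely many edges to earlier vertices have been oriented. Direct just enough further edges into $v$ to make its in-degree a multiple of $p$, and direct all the others out of $v$.
\end{itemize}
Every pair of vertices now has exactly one color, and all increases were harmless. This proves Lemma~\ref{lem:sufficient}.\qed

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
By Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}, formula \eqref{eq:size} is correct in $\cN_\infty$. If $\bar z$ is finite, then so is every witnessing $\bar x$, and (C4) forces $x_g=0$ whenever $g$ takes the value $\infty$. All quantified variables can therefore be given finite values. So for finite $\bar z$ the formula holds in $\cN$ exactly when it holds in $\cN_\infty$.
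\end{proof}

\section{Complexity of the decision procedures}
\label{sec:complexity}

For $\Sigma_\phi$, formula \eqref{eq:size} may have doubly exponentially many variables. They interact through only exponentially many linear forms, so most of them can be set to zero. Let $h=t+t^2Z$, an upper bound on the number of forms in \eqref{eq:forms}.

\begin{lemma}
\label{lem:sparse}
If $\bar x$ satisfies (C1)--(C5) for a core $C$, then so does a vector that has at most $h+2h\log_2(8hP)$ nonzero entries and gives the same values to the forms \eqref{eq:forms}.
\end{lemma}

\begin{proof}
Conditions (C1)--(C5) are preserved when the values of the forms stay the same and no zero entry becomes nonzero. For each form with value $\infty$, choose one variable whose term in that form is infinite, and leave that variable unchanged. Set every other infinite variable to $0$; it has coefficient $0$ in all forms with finite value. The remaining nonzero variables are finite, and their coefficients in the forms with finite value are less than $2P$. By Fact~\ref{fact:es}, we can reassign them so that at most $2h\log_2(8hP)$ are nonzero and their contribution to those forms is unchanged.
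\end{proof}

\begin{theorem}
\label{thm:nexp}
Satisfiability and finite satisfiability of $\fop$ are $\nexp$-complete, with offsets and periods written in binary.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:logic}, let $q$ be the product of the nonzero periods, multiplied by one more than the largest offset. Then take $p=2q$. The numbers $p$, $t$, $Z$ and $h$, and the time needed to write down $\Sigma_\phi$, are all at most $2^{|\phi|^{O(1)}}$.

Guess a core and at most $h+2h\log_2(8hP)$ behaviors over it, checking \eqref{eq:behavior} for each. Write the corresponding disjunct of \eqref{eq:size} using only the variables of those behaviors. Add $\sum_\pi z_\pi\ge1$ and quantify $\bar z$ existentially. This sentence has exponential size, and we test it in $\cN_\infty$ or in $\cN$ by Fact~\ref{fact:np}. The procedure is correct by the proof of Theorem~\ref{thm:main} and Lemma~\ref{lem:sparse}.

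Both problems are already $\nexp$-hard for $\fotwo$, where they coincide \cite{gkv}.
\end{proof}

\section{The spectrum problem}
\label{sec:spectrum}

The \emph{spectrum} of a sentence is the set of sizes of its finite models. Our constructions preserve the number of elements, so they also give the spectrum theorem of \cite{bkt}.

\begin{theorem}
From an $\fop$ sentence $\phi$ one can compute an existential Presburger formula $\psi(n)$ that defines the spectrum of $\phi$ in $\cN$, and the set of sizes of finite or countably infinite models of $\phi$ in $\cN_\infty$.
\end{theorem}

\begin{proof}
Take $\psi(n):=n\geq1\wedge\exists\bar z\,\bigl(\size_{\Sigma_\phi}(\bar z)\wedge n=\sum_\pi z_\pi\bigr)$, and apply Lemma~\ref{lem:logic} and Theorem~\ref{thm:graph}.
\end{proof}

\section{Related work}
\label{sec:related}

The closest work is that of Benedikt, Kostylev and Tan \cite{bkt}, which extends the analysis of $\ctwo$ spectra by Kopczy\'nski and Tan \cite{kt}. From these papers we take the reduction to degree-constrained graphs, the counting of behaviors, the edge-counting condition, and the removal of parallel edges by swapping. The swap itself is classical in the study of degree sequences \cite{hakimi}. Our bundles of stubs correspond to the ``phantom'' vertices of \cite{bkt}. Orienting all pairs arbitrarily, so that no color is its own reverse, is also done there and in \cite{blpt}.

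The savings over \cite{bkt} are as follows. One core replaces the recursive ``fixed size encodings''. Being rigid or free is a property of a color alone, so no reduction to simple matrices is needed. Ordering the colors by $m_\tau$ replaces the case analysis for merging phantom vertices. The orientation in Section~\ref{sec:fill} replaces the separate constructions that enforce completeness for finite graphs, for graphs with one infinite side, and for graphs with two. Edges within a class and edges between classes are handled by the same argument.

Setting aside rare elements goes back to the ``kings'' of Gr\"adel, Kolaitis and Vardi \cite{gkv}. Pratt-Hartmann's proofs for $\ctwo$ \cite{ph05,ph10} use integer constraints over $\Ninf$, and fill unused pairs with ``silent'' types that are found by counting. Condition (C5) and its verification adapt that idea. The difference is that a filler does change the counts tested by the formula, which is why we orient the unused pairs with care. The use of Fact~\ref{fact:es} to reach $\nexp$ is taken from \cite{ph10}.

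Benedikt, Lu and Tan \cite{blt} simplify the proof that $\ctwo$ spectra are semilinear and obtain tight bounds for $\ctwo$ with global cardinality constraints. They state that these results extend to modulus constraints, so we claim no priority for the finite half of Theorem~\ref{thm:nexp}. Their paper concerns finite structures only, as does the work of Benedikt, Lu, Perry and Tan \cite{blpt} on local and global Presburger quantifiers. For satisfiability of $\fop$ over arbitrary structures, we know of no earlier proof other than that of \cite{bkt}, and of no earlier bound below 2-$\nexp$.

Ribas Ripoll \cite{ribas} proves semilinearity for finite connected graphs with finitely many allowed colored degrees. He also separates rare colors from abundant ones, and his switching lemma uses a potential equivalent to our count of occupied sets. That lemma has a threshold depending on the maximum degree. In our setting the degrees on the smaller class are unbounded, and the ordering of colors in Section~\ref{sec:swap} is what keeps the swap available.

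\section{Conclusion}
\label{sec:conc}

Decidability of $\fop$ and the Presburger definability of its spectra follow from five conditions on the elements outside a bounded core. The same conditions give the optimal $\nexp$ bound for finite and for general satisfiability.

The construction relies on being free to discard and rebuild all edges outside the core. That freedom is lost when one relation must be an equivalence or a linear order, and our proof does not address the questions raised in \cite{bkt} about those extensions.

\end{document}
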